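\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{exa}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\Ran}{\mathcal R}
\newcommand{\Nul}{\mathcal N}
\newcommand{\St}[1]{{\rm(S$_{#1}$)}}
\newcommand{\Ex}[1]{{\rm(E$_{#1}$)}}

\begin{document}

\title{Strong Duality for the Matrix Generalized Trust Region Subproblem:\\
S-Lemma with Loewner Interval Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We extend the S-lemma with interval bounds of Wang and Xia [Optim. Lett. 9,
1063--1073, 2015] to quadratic matrix inequalities
$\alpha\preceq h(X)\preceq\beta$. Under the Slater condition, we determine
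exactly the constraints for which one scalar multiplier suffices for every
objective. A new exceptional case appears, in which the constraint implies
further bounds given by matrix harmonic means. Using these bounds, we obtain a
two-multiplier S-lemma without exceptions over the complex field, and an exact
polynomial-time test over the real field. For two unrelated quadratic matrix
inequalities the same question is coNP-hard. As an application, we characterize
strong duality for a matrix generalized trust region subproblem.
\end{abstract}

\section{Introduction}

Let $\F$ be $\R$ or $\C$. We study the following problem in a matrix variable
$X\in\F^{n\times p}$:
\begin{eqnarray*}
({\rm MGTRS})~&\inf& \lambda_{\min}(f(X))\\
&{\rm s.t.}& \alpha\preceq h(X)\preceq\beta,
\end{eqnarray*}
where
\[
f(X):=X^*AX+a^*X+X^*a+c,\qquad h(X):=X^*BX+b^*X+X^*b+d.
\]
Here $A,B\in\F^{n\times n}$ and $c,d,\alpha,\beta\in\F^{p\times p}$ are Hermitian,
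$a,b\in\F^{n\times p}$, and $\preceq$ is the Loewner order. The optimal value is
nonnegative precisely when $f(X)\succeq0$ for all feasible $X$. One instance is
the maximization of a spectral norm $\|CX+D\|$ over the matrices $X$ whose
singular values lie in a given interval.

When $p=1$ and $\F=\R$, this is the interval bounded generalized trust region
subproblem of \cite{SW,PW}. Its duality theory rests on the S-lemma with
interval bounds of Wang and Xia \cite{WX}, which they derived from the S-lemma
with equality \cite{XWS}. Later work gave geometric proofs \cite{NS} and treated
other systems of scalar inequalities \cite{AKW,AKK,HN}. The constraints in
quadratic matrix programming \cite{Beck} are also scalar valued.

When $p$ is arbitrary and only one bound is present, the relevant tool is the
matrix S-lemma. Luo, Sturm and Zhang \cite{LSZ} proved it for special
constraints. Van Waarde, Camlibel and Mesbahi \cite{WCM} proved it under the
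Slater condition alone, and it is now a standard tool in data-driven control
\cite{WCET}. See also \cite{OO} for versions of Yuan's lemma for interval
systems and for matrix functions. To our knowledge, the case of two Loewner
bounds with $p\ge2$ has not been characterized.

To write down the dual problem, put $\Delta=\beta-\alpha$ and
\[
F=\begin{bmatrix}A&a\\a^*&c\end{bmatrix},\quad
P=\begin{bmatrix}B&b\\b^*&d-\alpha\end{bmatrix},\quad
Q=\begin{bmatrix}-B&-b\\-b^*&\beta-d\end{bmatrix},\quad
E_X=\begin{bmatrix}X\\I_p\end{bmatrix},\quad
J=\begin{bmatrix}0\\I_p\end{bmatrix}.
\]
Then $f(X)=E_X^*FE_X$, $h(X)-\alpha=E_X^*PE_X$, $\beta-h(X)=E_X^*QE_X$, and
\begin{equation}\label{sum}
P+Q=J\Delta J^*.
\end{equation}
With $\mu_\pm=\max\{\pm\mu,0\}$, the dual problem with one scalar multiplier is
\[
({\rm D\text{-}MGTRS})\qquad
\sup_{s,\mu\in\R}\ \{s:\ F-sJJ^*-\mu_+P-\mu_-Q\succeq0\}.
\]
By (\ref{sum}), its value is unchanged if $\mu_+,\mu_-$ are treated as
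independent nonnegative variables, so it is a semidefinite program (SDP). We
write ${\rm val}(\cdot)$ for optimal values. In the scalar case the following is
known.

\begin{thm}[\cite{WX}]\label{thm:wxdual}
Let $\F=\R$, $p=1$ and $B\ne0$, and suppose $\alpha<h(\overline X)<\beta$ for
some $\overline X$. Then ${\rm val(MGTRS)}={\rm val(D\text{-}MGTRS)}$, and the
dual value is attained if it is finite.
\end{thm}

This paper extends Theorem \ref{thm:wxdual}, and the S-lemma behind it, to
every $p$. The literal extension is false: it fails for $h(X)=X^*X$ whenever
$\alpha$ is indefinite and the Slater condition holds. Our main result,
Theorem \ref{thm:main} in Section 2, lists all constraints for which it fails
and provides exact replacements. Section 2 also treats $\alpha=\beta$.
Section 3 contains the consequences for duality and complexity, and Section 4
concludes.

We write $S[\xi]=\xi^*S\xi$ for a Hermitian matrix $S$, and $i_+(S)$, $i_-(S)$
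for its numbers of positive and negative eigenvalues. The range, null space and
pseudoinverse are $\Ran(S)$, $\Nul(S)$ and $S^\dagger$. A vector
$\xi\in\F^{n+p}$ is always split as $\xi=(x,v)$, so that $v=J^*\xi$. We use the
standard inertia formula
\begin{equation}\label{inertia}
i_\pm\begin{bmatrix}S&R\\R^*&T\end{bmatrix}=
\begin{cases}
i_\pm(S)+i_\pm(T-R^*S^\dagger R)&\text{if }\Ran(R)\subseteq\Ran(S),\\
i_\pm(S)+1&\text{if $R$ is one column and }R\notin\Ran(S).
\end{cases}
\end{equation}

\section{Matrix S-Lemma and Generalization}

We ask when the following two statements are equivalent:
\begin{itemize}
\item[\St1] $f(X)\succeq0$ for every $X$ with $\alpha\preceq h(X)\preceq\beta$.
\item[\St2] For some $\mu\in\R$,
\[
f(X)+\mu_-(h(X)-\beta)+\mu_+(\alpha-h(X))\succeq0,\quad\forall X\in\F^{n\times p}.
\]
\end{itemize}
Clearly \St2 implies \St1. The vectors $E_Xv$ are dense in $\F^{n+p}$, so \St2
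says that $F\succeq\mu N$ for some $\mu\ge0$ and some $N\in\{P,Q\}$. The two
closest earlier results are as follows.

\begin{thm}[\cite{WX}]\label{thm:wx}
Let $\F=\R$ and $p=1$, and suppose $\alpha<h(\overline X)<\beta$ for some
$\overline X$. Then \St1 and \St2 are equivalent unless $B=0$, $b\ne0$,
$i_-(A)=1$ and an explicit linear matrix inequality in one scalar variable is
feasible.
\end{thm}

\begin{thm}[\cite{WCM}]\label{thm:wcm}
Let $\F=\R$ and suppose $h(\overline X)\prec\beta$ for some $\overline X$. Then
$h(X)\preceq\beta$ implies $f(X)\succeq0$ if and only if $F\succeq\mu Q$ for some
$\mu\ge0$.
\end{thm}

We shall use the following classical alternative for Hermitian forms.

\begin{thm}[\cite{Yuan,FY,HZ}]\label{thm:alt}
Let $S_1,\dots,S_k$ be Hermitian, with $k\le2$ if $\F=\R$ and $k\le3$ if
$\F=\C$. If no vector $z$ satisfies $S_j[z]<0$ for all $j$, then some convex
combination of $S_1,\dots,S_k$ is positive semidefinite.
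\end{thm}

Except in Theorem \ref{thm:eq}, we work under the Slater condition.

\begin{ass}\label{as}
There is an $\overline X$ with $\alpha\prec h(\overline X)\prec\beta$.
\end{ass}

From now on $N$ denotes one of $P,Q$, and $N'$ denotes the other.
Assumption \ref{as} gives $\Delta\succ0$ and $i_+(N)\ge p$. Call $N$
\emph{tight} if $i_+(N)=p$ and $\Ran(J)\subseteq\Ran(N)$. Define
\[
W_N=\begin{cases}J^*N^\dagger J&\text{if $N$ is tight},\\
\Delta^{-1}&\text{otherwise},\end{cases}
\qquad M_N(\tau)=(1-\tau)\Delta^{-1}+\tau W_N\quad(0\le\tau\le1),
\]
and the following matrices of order $n+2p$:
\[
\widehat F=\begin{bmatrix}F&0\\0&0\end{bmatrix},\qquad
K_N=\begin{bmatrix}N&J\\J^*&\Delta^{-1}\end{bmatrix},\qquad
L_N=\begin{bmatrix}N&J\\J^*&W_N\end{bmatrix}.
\]
They give two further statements:
\begin{itemize}
\item[\St3] $\widehat F+\mu K_N+\nu L_N\succeq0$ for some $N\in\{P,Q\}$ and some
$\mu,\nu\ge0$.
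\item[\St4] For some $N\in\{P,Q\}$, no $z\in\F^{n+2p}$ satisfies
\begin{equation}\label{three}
\widehat F[z]<0,\qquad K_N[z]<0,\qquad L_N[z]<0.
\end{equation}
\end{itemize}
By (\ref{sum}) and a Schur complement, the inequality in \St3 with $\nu=0$ is
equivalent to $F\succeq\mu N'$. Thus \St2 is the case $\nu=0$ of \St3. If $N=P$,
$\tau=\nu/(\mu+\nu)$ and $M_P(\tau)\succ0$, the inequality is the ordinary
certificate with $\beta$ replaced by the bound $\alpha+M_P(\tau)^{-1}$.

\begin{thm}\label{thm:main}
Under Assumption \ref{as}, the following hold.
\begin{itemize}
\item[\rm(i)] \St1 and \St2 are equivalent for every $f$ if and only if neither
of the following cases occurs:
\begin{itemize}
\item[\Ex1] $\F=\R$, $B=0$ and ${\rm rank}\,b=1$;
\item[\Ex2] $P\not\succeq0$, $Q\not\succeq0$, and $W_N\not\preceq\Delta^{-1}$ for
some $N\in\{P,Q\}$.
\end{itemize}
\item[\rm(ii)] If $\F=\C$, then \St1 and \St3 are equivalent for every $f$.
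\item[\rm(iii)] Over either field, if $P\not\succeq0$, $Q\not\succeq0$ and \Ex1
does not occur, then \St1 and \St4 are equivalent for every $f$.
\end{itemize}
\end{thm}

The condition $N\succeq0$ means that the corresponding bound holds for all $X$.
For $p=1$, case \Ex2 is impossible (Corollary \ref{cor:cases}), and \Ex1
describes the exceptional constraints of Theorem \ref{thm:wx}.
Proposition \ref{prop:E1} gives an exact test in case \Ex1, so \St1 is
characterized for all data satisfying Assumption \ref{as}.

As in \cite{WCM}, the proof works by extending vectors to feasible matrices.
Statement \St1 says that $F$ is nonnegative on
\[
\Omega=\{E_Xv:\ \alpha\preceq h(X)\preceq\beta,\ v\in\F^p\}.
\]
The difficulty is that $\Omega$ need not be dense in
$\{\xi:P[\xi]\ge0,\ Q[\xi]\ge0\}$. We describe it through the continuous
functions
\[
\phi_N(v)=\max_{u\in U_N}|u^*v|^2,\qquad
U_N=\{u\in\F^p:\ \Delta^{-1}[u]\le1,\ W_N[u]\le1\}.
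\]
Since the form $M_N(\tau)$ is at most $1$ on $U_N$, the Cauchy--Schwarz
inequality gives
\begin{equation}\label{cs}
\phi_N(Mu)\le M[u]\quad\text{for all $u\in\F^p$, whenever }M=M_N(\tau)\succeq0.
\end{equation}
In particular $\phi_N(v)\le\Delta[v]$. Harmonic means arise in a similar way for
the intersection of two concentric ellipsoids \cite{Kahan} and for common lower
bounds of positive operators \cite{Ando}. The first lemma is a form of the
dualization lemma of robust control, see \cite{IH,WCET}.

\begin{lem}\label{lem:valid}
Let $X$ be feasible and $H=E_X^*NE_X$. Then $H\Delta^{-1}H\preceq H$ and
$HW_NH\preceq H$. Consequently $N[\xi]\le\phi_N(v)$ for all $\xi\in\Omega$.
\end{lem}

\begin{proof}
The first inequality follows from $0\preceq H\preceq\Delta$. For the second we
may assume that $N$ is tight. Given $v$, put $\zeta=N^\dagger JHv-E_Xv$. From
$NN^\dagger J=J$ and $E_X^*J=I$ we get
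\[
E_X^*N\zeta=0,\qquad N[\zeta]=(HW_NH-H)[v].
\]
Suppose $N[\zeta]>0$. Then $\Ran(E_X)+\F\zeta$ has dimension $p+1$, and $N$ is
positive semidefinite on it. As $i_+(N)=p$, this space contains a nonzero vector
$z=E_Xw+t\zeta$ of the nonpositive spectral subspace of $N$, and necessarily
$Nz=0$. Now $\zeta^*Nz=0$ gives $t=0$, and $\Nul(N)\subseteq\Nul(J^*)$ gives
$w=0$. This is a contradiction.

For $\xi=E_Xv$ we have $N[\xi]=H[v]$. If this is positive, then
$u=Hv/\sqrt{H[v]}$ lies in $U_N$ and $|u^*v|^2=H[v]$. Hence
$N[\xi]\le\phi_N(v)$.
\end{proof}

For the converse we need a subspace version of Yuan's lemma. It is a
strict-inequality counterpart of the theorem of Li and Sze \cite{LS} on higher
rank numerical ranges. We give a proof valid over both fields.

\begin{lem}\label{lem:subspace}
Let $S_0,S_1$ be Hermitian and $S_t=(1-t)S_0+tS_1$. If $i_+(S_t)\ge k$ for all
$t\in[0,1]$, then $S_0$ and $S_1$ are both positive definite on some subspace of
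dimension $k$.
\end{lem}

\begin{proof}
By compactness of $[0,1]$, the hypothesis survives small perturbations. Subtract
$\epsilon I$ from both matrices and then perturb each by less than $\epsilon$.
This only decreases the forms, so we may assume that $S_0,S_1$ are nonsingular
and that $S_0^{-1}S_1$ has simple eigenvalues. Eigenvectors for eigenvalues
$\lambda,\lambda'$ are orthogonal for both forms unless
$\lambda'=\overline\lambda$. The space therefore splits, orthogonally for both
forms, into a line for each real eigenvalue and a plane for each nonreal
conjugate pair.

On such a plane, every nontrivial real combination of $S_0,S_1$ is nonsingular.
It can be joined to its negative through such combinations, so it has $i_+=1$.
Theorem \ref{thm:alt}, applied to $-S_0,-S_1$, gives a vector of the plane on
which both forms are positive. Select one such vector from each plane, and one
from each line on which both forms are positive. Discard the lines on which both
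forms are negative.

On each remaining line, $S_t$ changes sign at a root in $(0,1)$, and these roots
are distinct. Call the line rising or falling according to the direction of the
change. Go through the roots in increasing order, and pair each falling line
with an earlier unpaired rising line whenever one exists. On the sum of two
paired lines, every $S_t$ takes a positive value. By Theorem \ref{thm:alt} we
can select a vector in this sum on which both forms are positive.

Let $t^*$ be the largest root of an unpaired falling line, or $t^*=0$ if there
is none. Every rising line with root below $t^*$ was paired before $t^*$, and
every falling line with root above $t^*$ is paired. Hence $S_{t^*}$ is positive
on no unpaired rising or falling line, and on exactly one line of each pair. So
we have selected $i_+(S_{t^*})\ge k$ vectors. They are mutually orthogonal for
both forms, and both forms are positive definite on their span.
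\end{proof}

\begin{lem}\label{lem:extend}
Let $\xi=(x,v)$ satisfy $P[\xi]<\phi_P(v)$, $Q[\xi]<\phi_Q(v)$ and $Bx+bv\ne0$.
Then $x=Xv$ for some $X$ with $\alpha\prec h(X)\prec\beta$. In particular
$\xi\in\Omega$.
\end{lem}

\begin{proof}
For both choices of $N$ we have
$N[\xi]=\Delta[v]-N'[\xi]>\Delta[v]-\phi_{N'}(v)\ge0$. Put
$N_\xi=N-N\xi\xi^*N/N[\xi]$, so that
\begin{equation}\label{square}
N[z+s\xi]=N_\xi[z]+N[\xi]\,\Big|s+\frac{\xi^*Nz}{N[\xi]}\Big|^2 .
\end{equation}
We claim that, for both choices of $N$,
\begin{equation}\label{claim}
i_+(N_\xi+\tau N'_\xi)\ge p-1,\qquad\forall\tau\in[0,1].
\end{equation}
Granting this, Lemma \ref{lem:subspace} gives a subspace $\mathcal E'$ of
dimension $p-1$ on which $P_\xi$ and $Q_\xi$ are positive definite. Since
$P_\xi\xi=0$, the space $\mathcal E=\mathcal E'+\F\xi$ has dimension $p$. By
(\ref{square}), $P$ and $Q$ are positive definite on $\mathcal E$. By
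(\ref{sum}), $J^*$ is then injective on $\mathcal E$. Hence
$\mathcal E=\Ran(E_X)$ for some $X$, and this $X$ has the required properties.

For $\tau=0$, (\ref{claim}) follows from $i_+(N)\ge p$. Let $\tau>0$ and
\[
G=N+\tau N'=(1-\tau)N+\tau J\Delta J^*.
\]
This form is positive definite on $\Ran(E_{\overline X})$, so $i_+(G)\ge p$. By
(\ref{square}), the form $N[z+s\xi]+\tau N'[z+t\xi]$ in $(z,s,t)$ has
$2+i_+(N_\xi+\tau N'_\xi)$ positive eigenvalues. Suppose that (\ref{claim})
fails. Restricting to $t=0$ gives
\[
i_+\begin{bmatrix}G&N\xi\\ \xi^*N&N[\xi]\end{bmatrix}\le p .
\]
By (\ref{inertia}), there is then an $\eta$ such that
\begin{equation}\label{bad}
i_+(G)=p,\qquad N\xi=G\eta,\qquad N[\xi]\le\xi^*N\eta .
\end{equation}
If $\tau=1$, then $N\xi\in\Ran(J)$, which means $Bx+bv=0$. So $0<\tau<1$.

First, $N$ is tight. Indeed, $G\succeq(1-\tau)N$ gives $i_+(N)=p$. If $N\zeta=0$
and $J^*\zeta\ne0$, then $G$ would be positive definite on the
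$(p+1)$-dimensional space $\Ran(E_{\overline X})+\F\zeta$. Hence
$\Nul(N)\subseteq\Nul(J^*)$, that is, $\Ran(J)\subseteq\Ran(N)$.

Next, $M:=M_N(\tau)\succeq0$. To see this, apply (\ref{inertia}) to each diagonal
block of
\[
\begin{bmatrix}(1-\tau)N&J\\J^*&-\tau^{-1}\Delta^{-1}\end{bmatrix}.
\]
The two Schur complements are $G$ and $-M/(\tau(1-\tau))$. Thus
$i_+(G)=i_+(N)+i_-(M)$, and $i_-(M)=0$.

Finally, put $u=\Delta J^*\eta$. Then $N\xi=(1-\tau)N\eta+\tau Ju$. Multiplying
by $J^*N^\dagger$ gives $v=Mu$. Multiplying by $\xi^*$ and using (\ref{bad})
gives
\[
N[\xi]\ge(1-\tau)N[\xi]+\tau M[u].
\]
By (\ref{cs}), $N[\xi]\ge M[u]\ge\phi_N(v)$. This contradicts the hypothesis and
proves (\ref{claim}).
\end{proof}

To pass from two bounds to one we use connectedness, an idea employed for scalar
constraints in \cite{NS}.

\begin{lem}\label{lem:conn}
Let $O=\{\xi:F[\xi]<0\}$ be covered by two closed sets $C_1,C_2$ with
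$C_j=-C_j$. Suppose $O\cap C_1\cap C_2$ lies in a real algebraic set $Z$ of real
codimension at least two. Then $O\subseteq C_1$ or $O\subseteq C_2$.
\end{lem}

\begin{proof}
Diagonalizing $F$ shows that $O=O_1\cup(-O_1)$ with $O_1$ open and connected.
Removing an algebraic set of codimension at least two does not disconnect an
open set. So $O_1\setminus Z$ is connected, and it lies in one of the sets
$C_j$. It is dense in $O_1$, and the claim follows by closedness and symmetry.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: part (iii).} Let $O=\{\xi:F[\xi]<0\}$ and
$C_N=\{\xi:N[\xi]\ge\phi_N(v)\}$. Minimizing first over the scalar multiples of a
fixed $u$ gives
\[
\min_{u\in\F^p}\max\{K_N[(\xi,u)],\,L_N[(\xi,u)]\}=N[\xi]-\phi_N(v).
\]
Hence (\ref{three}) is unsolvable if and only if $O\subseteq C_N$.

Suppose $O\subseteq C_N$ and \St1 fails, so that there is a $\xi\in O\cap\Omega$.
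Choose $u\in U_N$ with $|u^*v|^2=\phi_N(v)$. The form $N-Juu^*J^*$ is
nonnegative on the open set $O$, and by Lemma \ref{lem:valid} it vanishes at
$\xi$. A form with a local minimizer is positive semidefinite. This gives
$N\succeq0$, contrary to the hypothesis. So \St4 implies \St1.

Conversely, assume \St1. We have $(B,b)\ne0$, since otherwise
Assumption \ref{as} would give $P\succeq0$. If the open set
$O\setminus(C_P\cup C_Q)$ were nonempty, it would contain a point with
$Bx+bv\ne0$. By Lemma \ref{lem:extend} this point would lie in $\Omega$,
contradicting \St1. Thus $O\subseteq C_P\cup C_Q$.

Let $\xi\in C_P\cap C_Q$. For every feasible $X$, Lemma \ref{lem:valid} gives
\[
(h(X)-\alpha)[v]\le\phi_P(v)\le P[\xi],\qquad
(\beta-h(X))[v]\le\phi_Q(v)\le Q[\xi].
\]
The left-hand sides and the right-hand sides both add up to $\Delta[v]$, so
equality holds throughout. The feasible set has interior points, and therefore
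the polynomial $X\mapsto h(X)[v]$ is constant. There are two cases.
\begin{itemize}
\item[(a)] If $B\ne0$, then $v=0$, and hence $B[x]=P[\xi]=0$.
\item[(b)] If $B=0$, then $bv=0$. Here $b\ne0$, and ${\rm rank}\,b\ge2$ if
$\F=\R$.
\end{itemize}
In both cases $C_P\cap C_Q$ lies in an algebraic set of real codimension at
least two. Lemma \ref{lem:conn} gives \St4.

\emph{Step 2: sufficiency in part (i).} Assume \St1, and suppose that neither
\Ex1 nor \Ex2 occurs.

First let $N'\succeq0$ for one choice of $N$, which is the setting of
Theorem \ref{thm:wcm}. If $N[\xi]>0$, then (\ref{square}) and $i_+(N_\xi)\ge p-1$
show that $\xi$ lies in a $p$-dimensional subspace on which $N$ is positive
definite. Perturb a basis matrix of this subspace so that its last $p$ rows are
independent. This exhibits the subspace as a limit of spaces $\Ran(E_X)$ with
$X$ feasible, so $F[\xi]\ge0$. By Theorem \ref{thm:alt}, a convex combination of
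$F$ and $-N$ is positive semidefinite. The weight of $F$ is positive because
$i_+(N)>0$, and \St2 follows.

Now let $P\not\succeq0$ and $Q\not\succeq0$. By Step 1, (\ref{three}) is
unsolvable for some $N$. As \Ex2 does not occur, $L_N\preceq K_N$, and the last
inequality of (\ref{three}) can be dropped. So a convex combination of
$\widehat F$ and $K_N$ is positive semidefinite. The weight of $\widehat F$ is
positive because $N\not\succeq0$. This is \St3 with $\nu=0$, which is \St2.

\emph{Step 3: part (ii).} Let $X$ be feasible, $H=E_X^*NE_X$ and
$z=(E_Xv,-Hv)$. By Lemma \ref{lem:valid},
\[
K_N[z]=(H\Delta^{-1}H-H)[v]\le0,\qquad L_N[z]=(HW_NH-H)[v]\le0 .
\]
Since $\widehat F[z]=f(X)[v]$, \St3 implies \St1 over either field.

Conversely, let $\F=\C$ and assume \St1. If $P$ or $Q$ is positive semidefinite,
Step 2 gives \St2 and hence \St3. Otherwise \St4 holds by Step 1. By
Theorem \ref{thm:alt}, a convex combination of $\widehat F,K_N,L_N$ is positive
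semidefinite. The weight of $\widehat F$ is again positive because
$N\not\succeq0$, so \St3 holds.

\emph{Step 4: necessity in part (i).} In case \Ex1, write $b=b_0e^T$ with nonzero
vectors $b_0,e$. Then
\begin{equation}\label{rankone}
h(X)=ez^T+ze^T+d,\qquad z=X^Tb_0 .
\end{equation}
The map $z\mapsto ez^T+ze^T$ is injective, so $\|z\|\le r$ on the feasible set
for some $r$. Thus $f(X)=r^2I-X^Tb_0b_0^TX$ satisfies \St1. It violates \St2,
because the leading block of $F-\mu N$ is always $-b_0b_0^T$.

In case \Ex2, fix $N$ with $W_N\not\preceq\Delta^{-1}$. This $N$ is tight. Choose
$\zeta$ with $N'[\zeta]<0$, so that $N[\zeta]>0$. Define $f$ by
\[
F=JM^{-1}J^*-N,\qquad M=M_N(\tau).
\]
As $\tau\to0$ we have $M\to\Delta^{-1}$ and $F\to N'$. So we can fix
$\tau\in(0,1)$ with $M\succ0$ and $F[\zeta]<0$. Lemma \ref{lem:valid} and
(\ref{cs}) give \St1, while the vector $\zeta$ rules out $F\succeq\mu N$ for
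$\mu\ge0$. It remains to rule out
\[
R:=F-\mu N'=J(M^{-1}-\mu\Delta)J^*-(1-\mu)N\succeq0 .
\]
Take a basis $u_1,\dots,u_p$, orthonormal for $\Delta^{-1}$, with
$W_Nu_j=\omega_j\Delta^{-1}u_j$. Put $\xi_j=N^\dagger Ju_j$. Then
\begin{equation}\label{eig}
J^*\xi_j=\omega_j\Delta^{-1}u_j,\qquad N\xi_j=Ju_j,\qquad
N'\xi_j=(\omega_j-1)Ju_j .
\end{equation}
So the lines $\F\xi_j$ and the space $\Nul(J^*)$ are mutually orthogonal for $N$
and for $N'$, and
\begin{equation}\label{values}
N[\xi_j]=\omega_j,\qquad N'[\xi_j]=\omega_j(\omega_j-1),\qquad
R[\xi_j]=\Big(\frac{1-\tau}{1-\tau+\tau\omega_j}-\mu\Big)N'[\xi_j].
\end{equation}
Suppose $R\succeq0$. Some $\omega_j$ exceeds $1$, so (\ref{values}) gives
$\mu<1-\tau$. On $\Nul(J^*)$ we have $R=(1-\mu)N'$, and hence $N'$ is
nonnegative there. No $\omega_j$ is zero, since otherwise $R[\xi_j]=0$ while
$R\xi_j=-(1-\mu)Ju_j\ne0$. By (\ref{eig}), the $\xi_j$ and $\Nul(J^*)$ therefore
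span $\F^{n+p}$. As $N'\not\succeq0$, there is a $j$ with $N'[\xi_j]<0$, that
is, $0<\omega_j<1$. For this $j$, (\ref{values}) gives $\mu>1-\tau$, a
contradiction.
\end{proof}

Part (i) is easy to apply to the most common constraints.

\begin{cor}\label{cor:cases}
Let Assumption \ref{as} hold.
\begin{itemize}
\item[\rm(a)] If $p=1$, then \Ex2 does not occur.
\item[\rm(b)] \St1 and \St2 are equivalent for every $f$ if
$\min\{i_+(B),i_-(B)\}\ge p$, and also if $B=0$ and ${\rm rank}\,b=p\ge2$.
\item[\rm(c)] If $h(X)=X^*BX$ with $B\succ0$, then \St1 and \St2 are equivalent
for every $f$ if and only if $\alpha\succeq0$ or $\alpha\preceq0$.
\end{itemize}
\end{cor}

\begin{proof}
Suppose \Ex2 occurs for $N$, and take $\omega_j>1$ in (\ref{eig}). Then
$N[\xi_j]>0$, and $\xi_j$ is $N$-orthogonal to $\Nul(J^*)$. So the restriction
of $N$ to $\Nul(J^*)$, which is $\pm B$, has at most $p-1$ positive eigenvalues.
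This proves the first half of (b). If $p=1$, it shows that $N'$ is nonnegative
on $\Nul(J^*)$. Together with $N'[\xi_j]>0$ and orthogonality, this gives
$N'\succeq0$, which proves (a). If $B=0$ and ${\rm rank}\,b=p$, then $N$ maps
$\Nul(J^*)$ onto $\Ran(J)$, so $J^*N^\dagger J=0$. This proves the rest of (b).

In (c) we have $\beta\succ0$. Thus $Q$ is tight and indefinite, and
$W_Q=\beta^{-1}$. So $W_Q\preceq\Delta^{-1}$ exactly when $\alpha\succeq0$. In
that case $W_P$ is $\Delta^{-1}$ or $-\alpha^{-1}$, so $W_P\preceq\Delta^{-1}$ as
well. Finally, $P\succeq0$ exactly when $\alpha\preceq0$.
\end{proof}

Part (ii) of Theorem \ref{thm:main} does not extend to the real field.

\begin{exa}\label{exa}
Let $n=1$, $p=2$, $X=(x_1,x_2)$, $h(X)=X^*X$, $\alpha={\rm diag}(\frac12,-1)$ and
$\beta=2I$. Assumption \ref{as} holds with $\overline X=(1,0)$. Put $X_0=(2,1)$
and
\[
f(X)=\frac92\begin{bmatrix}3&1\\1&1\end{bmatrix}-(X-X_0)^*(X-X_0).
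\]
The constraint reads $2|x_1|^2-|x_2|^2\ge1$, $|x_1|^2+|x_2|^2\le2$, and
$f(X)\succeq0$ is equivalent to
\[
q(X):=6+2\,{\rm Re}(x_1+x_2+x_1\overline{x}_2)-|x_1|^2-3|x_2|^2\ge0 .
\]
A real feasible $X$ has $|x_2|\le1$ and $x_2-x_1\le2$, so
\[
q(X)=2(1+x_2)(2+x_1-x_2)+(2-x_1^2-x_2^2)\ge0 .
\]
Hence \St1 holds over $\R$. The complex point $X=(e^{2\pi i/3},e^{-2\pi i/3})$ is
feasible and has $q(X)=-1$. Since \St3 would imply \St1 over $\C$, it fails.
\end{exa}

We now settle case \Ex1, using the notation of (\ref{rankone}). Let the columns
of $V$ be a basis of $e^\perp$. For $H=E_X^TNE_X$, the matrix $V^THV$ does not
depend on $X$, and it is positive definite by Assumption \ref{as}. Therefore
\[
g_N(z):=e^THe-e^THV(V^THV)^{-1}V^THe
\]
is a polynomial of degree at most two in $z$ (the last term is absent if $p=1$).
The matrix $X$ is feasible exactly when $g_P(z)\ge0$ and $g_Q(z)\ge0$. Put
$w(z)=(b_0,-z)\in\R^{n+p}$.

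\begin{prop}\label{prop:E1}
Under Assumption \ref{as} and \Ex1, statement \St1 holds if and only if either
$F\succeq0$, or $i_-(F)=1$, $w(z)\in\Ran(F)$ for all $z\in\R^p$, and no $z$
satisfies
\[
g_P(z)\ge0,\qquad g_Q(z)\ge0,\qquad F^\dagger[w(z)]>0 .
\]
\end{prop}

\begin{proof}
Fix $z$ and write $w=w(z)$. The vectors $E_Xv$ with $X^Tb_0=z$ lie in $w^\perp$.
They include every $(x,v)\in w^\perp$ with $v\ne0$: take
$X=X_0+(x-X_0v)v^T/\|v\|^2$ with $X_0=b_0z^T/\|b_0\|^2$. So \St1 says that $F$ is
nonnegative on $w(z)^\perp$ for every feasible $z$. Let $F\not\succeq0$. Since
\[
i_-\begin{bmatrix}F&w\\w^T&0\end{bmatrix}=1+i_-(F|_{w^\perp}),
\]
formula (\ref{inertia}) shows that $F$ is nonnegative on $w^\perp$ if and only if
$i_-(F)=1$, $w\in\Ran(F)$ and $F^\dagger[w]\le0$. The set of feasible $z$ has
interior points, so the range condition holds on it only if it holds for all $z$.
\end{proof}

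For $\alpha=\beta$, the real scalar case was characterized in \cite{XWS} and has
an exception. A mild rank condition removes all exceptions in the matrix case.

\begin{thm}\label{thm:eq}
Let $\alpha=\beta=h(\overline X)$ for some $\overline X$. Suppose that
$B\overline X+b$ has rank at least two if $\F=\R$, and is nonzero if $\F=\C$.
Then \St1 and \St2 are equivalent for every $f$.
\end{thm}

\begin{proof}
After a translation, $\overline X=0$ and $d=\beta$, and the rank condition
applies to $b$. The set $Z=\{\xi:bv=0\}\cup\{\xi:Bx+bv=0\}$ then has real
codimension at least two. We show that every $\xi\notin Z$ with $P[\xi]=0$ lies
in $\Omega$. Put $r=b^*x$ and $\gamma=r^*v$, so that
$B[x]+2\,{\rm Re}\,\gamma=0$.

If $\gamma\ne0$, then $X=xr^*/\gamma$ satisfies $Xv=x$ and
$h(X)-\beta=|\gamma|^{-2}P[\xi]\,rr^*=0$.

If $\gamma=0$, then $B[x]=0$. Choose $y$ with $(Bx+bv)^*y=-1$ and $v^*b^*y\ne0$,
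and put
\[
w=\frac{b^*y+\frac12B[y]\,r}{v^*b^*y},\qquad X=xw^*+yr^* .
\]
Then $v^*w=1$, so $Xv=x$. Moreover $h(X)-\beta=kr^*+rk^*$, where
$k=(1+x^*By)w+b^*y+\frac12B[y]\,r$. Since $1+x^*By=-v^*b^*y$, we have $k=0$.

Now assume \St1. By the above, Lemma \ref{lem:conn} applies to the sets
$\{P[\xi]\le0\}$ and $\{Q[\xi]\le0\}$, where $Q=-P$. So for one choice of $N$,
no $\xi$ has $F[\xi]<0<N[\xi]$. As $b\ne0$ and $d=\beta$, the matrix $N$ is
indefinite, and Theorem \ref{thm:alt} gives \St2.
\end{proof}

\section{Strong Duality for (MGTRS)}

We now apply Theorem \ref{thm:main} to (MGTRS). Statement \St3 leads to two
SDPs, one for each $N\in\{P,Q\}$, with three scalar variables each:
\[
({\rm D}_N)\qquad\sup_{s\in\R,\ \mu,\nu\ge0}\left\{s:\
\begin{bmatrix}F-sJJ^*+(\mu+\nu)N&(\mu+\nu)J\\
(\mu+\nu)J^*&\mu\Delta^{-1}+\nu W_N\end{bmatrix}\succeq0\right\}.
\]

\begin{thm}\label{thm:dual}
Let Assumption \ref{as} hold.
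\begin{itemize}
\item[\rm(i)] ${\rm val(MGTRS)}={\rm val(D\text{-}MGTRS)}$ for every $f$ if and
only if neither \Ex1 nor \Ex2 occurs. In that case the dual value is attained
whenever it is finite.
\item[\rm(ii)] If $\F=\C$, then for every $f$,
\[
{\rm val(MGTRS)}=\max\{{\rm val(D}_P),\ {\rm val(D}_Q)\}.
\]
If this value is finite, it is attained in one of the two SDPs.
\end{itemize}
\end{thm}

\begin{proof}
A real number $s$ satisfies $s\le{\rm val(MGTRS)}$ if and only if \St1 holds for
$f-sI$, whose matrix is $F-sJJ^*$. So Theorem \ref{thm:main} gives (ii), as well
as sufficiency and attainment in (i).

If \Ex1 or \Ex2 occurs, take an $f$ that satisfies \St1 but not \St2. Then
${\rm val(MGTRS)}\ge0$. Suppose the dual value were nonnegative. Then, for one
choice of $N$, there would be $\epsilon_k\downarrow0$ and $\mu_k\ge0$ with
$F+\epsilon_kJJ^*\succeq\mu_kN$. The $\mu_k$ are bounded, because $N$ has a
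positive eigenvalue. Passing to a limit gives \St2, a contradiction.
\end{proof}

By Corollary \ref{cor:cases}(a), part (i) contains Theorem \ref{thm:wxdual}.
Pong and Wolkowicz \cite{PW} asked whether boundedness implies dual feasibility,
and \cite{WX} answered this for $p=1$. Theorem \ref{thm:dual} immediately gives
the following answer for all $p$.

\begin{cor}
Let Assumption \ref{as} hold. If neither \Ex1 nor \Ex2 occurs, then
{\rm(MGTRS)} is bounded below if and only if {\rm(D-MGTRS)} is feasible. If
$\F=\C$, then {\rm(MGTRS)} is bounded below if and only if $({\rm D}_P)$ or
$({\rm D}_Q)$ is feasible.
\end{cor}

Example \ref{exa} shows that over $\R$ these SDPs can fail to certify a valid
lower bound. Such bounds can still be decided efficiently. Grigoriev and
Pasechnik \cite{GP}, extending Barvinok \cite{Bar}, proved that real solvability
of a fixed number of quadratic equations with rational coefficients can be
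decided in polynomial time, with the number of variables part of the input.

\begin{cor}\label{cor:poly}
For rational data satisfying Assumption \ref{as} and rational $s$, one can
decide in polynomial time whether ${\rm val(MGTRS)}\ge s$. This holds over
either field, with both $n$ and $p$ part of the input.
\end{cor}

\begin{proof}
We must decide \St1 for $f-sI$. Ranks, inertias and pseudoinverses of rational
matrices are computable in polynomial time. If $N'\succeq0$, Step 2 of the proof
of Theorem \ref{thm:main} shows that \St1 is equivalent to the unsolvability of
$F[\xi]<0<N[\xi]$. Otherwise Theorem \ref{thm:main}(iii) or
Proposition \ref{prop:E1} applies. So it suffices to test at most two systems,
each with at most three scalar quadratic inequalities. Using new real variables,
write $q\ge0$ as $q=t^2$, and write $q>0$ as $q=t^2$, $tt'=1$. Each system then
has at most six quadratic equations, and \cite{GP} applies.
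\end{proof}

It is essential here that both bounds apply to the same function $h$.

\begin{prop}\label{prop:hard}
Let $\F=\R$. Given quadratic matrix functions $f,h_1,h_2$ with rational data, it
is coNP-hard to decide whether $h_1(X)\preceq0$ and $h_2(X)\preceq0$ together
imply $f(X)\succeq0$. This remains true when a strictly feasible point is given.
\end{prop}

\begin{proof}
We reduce from PARTITION: given a nonzero $g\in\mathbb Z^p$, is $g^T\sigma=0$ for
some $\sigma\in\{\pm1\}^p$? Let $n=p$, $C={\rm diag}(1,\dots,p)$ and
$\epsilon=1/(14p^5\|g\|^2)$, and let $\mathbf 1$ be the all-ones vector. Take the
constraints
\[
X^TX\preceq I,\qquad X^TCX\succeq(1-\epsilon)C,
\]
for which $(1-\epsilon/4)I$ is strictly feasible, and put
\[
f(X)=8p\,X^Tgg^TX+(8p\|g\|^2+1)(I-\mathbf 1\mathbf 1^T/p)-I .
\]
If $g^T\sigma=0$, then $X={\rm diag}(\sigma)$ is feasible and
$f(X)[\mathbf 1]=-p<0$.

Suppose there is no such $\sigma$, and let $X$ be feasible. Its singular values
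are at most $1$, and $\det(X)^2\ge(1-\epsilon)^p\ge1-p\epsilon$. Hence
$\|X-U\|\le p\epsilon$ for an orthogonal $U$. The matrix $U^TCU-C$ has trace zero
and eigenvalues at least $-3p^2\epsilon$, so $\|CU-UC\|\le3p^3\epsilon$. The
entries of $CU-UC$ are $(i-j)U_{ij}$, so $|U_{ij}|\le3p^3\epsilon$ for $i\ne j$.
It follows that $1-|U_{ii}|\le3p^4\epsilon$, and that
$\|X-{\rm diag}(\sigma)\|\le7p^4\epsilon$ for some sign vector $\sigma$.

Since $|g^T\sigma|\ge1$, the vector $w=X^Tg$ satisfies
$|\mathbf 1^Tw|\ge\frac12$. Also $\|w\|\le\|g\|$. For $v=t\mathbf 1+r$ with
$r\perp\mathbf 1$ we obtain
\[
t^2\le4(w^Tv-w^Tr)^2\le8(w^Tv)^2+8\|g\|^2\|r\|^2 .
\]
Therefore $f(X)[v]=p\,\big(8(w^Tv)^2+8\|g\|^2\|r\|^2-t^2\big)\ge0$.
\end{proof}

\section{Conclusion}

Under the Slater condition, the S-lemma with interval bounds and the associated
strong duality carry over to the Loewner order exactly outside two explicit
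cases. The first extends the scalar exception of \cite{WX}, and the second
occurs only for $p\ge2$. Over $\C$, one more multiplier restores exactness for
all data. Over $\R$, the implication reduces to systems of at most three scalar
quadratic inequalities and can be decided in polynomial time. We have not given
an SDP certificate for the real exceptional cases, and we have not treated
bounds for which $\beta-\alpha$ is singular but nonzero.

\end{document}
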